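# The Resolution Limit of Record Reconstruction in Federated Targeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A silo in federated targeted maximum likelihood estimation (TMLE) answers gradient queries, and a corrupted server may use the answers to locate its records. Li, Wang and Gan showed that a worst-case cluster of $s$ records cannot be located more accurately than order $\eta^{1/s}$ from responses of precision $\eta$. Their bound has no matching attack, does not cover sampled data, and vanishes for exact responses. We address all three points.

Let $s$ records in $q$ dimensions be sampled from a bounded density, let the queries have $r$ bounded derivatives, and let the server receive $n$ rounded scalar responses. For $n<sq$ the optimal error has order $\eta^{\min\{n/(sq),\,1/r\}}$, up to logarithms when $rn=sq$. For $n\ge sq$ it has order $\eta$. Smoothness thus imposes a resolution limit that persists until there are as many responses as unknown coordinates and then disappears at once. The lower bound covers all adaptive randomized servers, and nonadaptive queries attain it.

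For worst-case data on a segment and $n\ge s$, we compute the minimax risk exactly. It exceeds the earlier bound by a factor tending to $3\pi$. For exact responses, no deterministic adaptive server improves on the order of error of a histogram until it has received about $\log_2s$ of them. For scalar targets, the risk drops to zero shortly afterward.

## 1 Introduction

Hospitals and registries join federated analyses on the understanding that summaries leave the institution and records do not. The value of this arrangement depends on what a server can infer from the summaries it requests. In the federated TMLE of Li, Wang and Gan (2026), henceforth LWG, each summary is the local mean of a loss gradient, sent at finite precision. A server that controls the working density controls the function being averaged, and it can choose each function after seeing the earlier answers.

LWG prove one obstruction to such a server. Suppose the queries have a bounded derivative of order $s$ and the transcript is known only to within $\eta$. Then two clusters of $s$ records, at a distance of order $\eta^{1/s}$, cannot be told apart. They note that no attack is shown to reach this bound, that it does not apply to i.i.d. samples, and that it gives nothing at $\eta=0$. We determine how far it can be improved in each direction.

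Our main result concerns sampled records, which do not collide as $\eta\to0$. Let $m$ be the number of unknown coordinates, $n$ the number of scalar responses, and $r$ the number of bounded derivatives of a query. Theorem 4.2 shows that the optimal error has order $\eta^\gamma$, up to logarithms when $rn=m>n$, where
$$
\gamma=\begin{cases}\min\{n/m,\ 1/r\},&n<m,\\ 1,&n\ge m.\end{cases}\tag{1}
$$
The term $n/m$ comes from counting bits. The term $1/r$ does not. With $r=2$ and 100 unknown coordinates, 51 responses give error of order $\eta^{1/2}$, 99 responses give the same order, and 100 give order $\eta$. The lower bound holds for the nearest-grid rounding that LWG's protocol uses.

At scale $\eta^{1/r}$, every query is a polynomial up to rounding. A dimension count is not enough to exploit this, because the server may choose each polynomial as an arbitrary measurable function of the earlier answers. We prove a small-ball inequality that is uniform over all such choices (Theorem 4.1). It also applies directly to exact responses from finitely parameterized query families, such as logistic fluctuations.

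We then return to LWG's deterministic minimax risk. Theorem 4.3 computes it exactly when $n\ge s$. Theorem 4.4 gives a lower bound at $\eta=0$ that decays only polynomially in $n$, and Theorem 4.5 shows where that bound must stop. The table summarizes the results in LWG's own setting, with $T$ scalar queries, $s$ records on a segment, and every query their hypothesis allows.

| Number of queries | Error for i.i.d. records | Minimax risk |
|---|---|---|
| $(T+1)2^T\le s$ | order $\eta^{1/s}$ (up to logarithms if $T=1$) | order $1/T$ at $\eta=0$ |
| $\log s\ll T<s$ | order $\eta^{1/s}$ | $\eta^{(1-o(1))/s}$ |
| $T\ge s$ | $O(\eta)$ | order $\eta^{1/s}$, with exact constant |

## 2 Preliminaries

### 2.1 The gradient channel

The server sends a density $p$ and a fluctuation parameter $\epsilon\in\mathbb R^d$. The silo averages the *query* $g(o)=\nabla_\epsilon L(p(\epsilon))(o)$ over its $N$ records, where $L$ is the loss and $p(\epsilon)$ is the fluctuated density. At $\epsilon=0$ the query is the efficient influence function $D(p)$.

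The records $x=(o_1,\dots,o_s)$ are undisclosed, and the remaining $N-s$ are fixed and known. The server issues $T\ge1$ queries from an accepted family $\mathcal G$ and observes
$$
Y_t=G_{g_t}(x)+e_t,\qquad G_g(x)=\frac1N\sum_{i=1}^Ng(o_i),\qquad \sum_{t=1}^T\|e_t\|^2\le\eta^2.\tag{2}
$$
Unless stated otherwise, records lie in $[0,1]^q$. Throughout,
$$
m=sq,\qquad n=dT.
$$

A *policy* chooses each query from the earlier answers and finally outputs a dataset $\hat x$. A *block* is a list of queries chosen in advance. Error is measured by
$$
\operatorname{dist}(x,x')=\min_\sigma\max_i\|o_i-o'_{\sigma(i)}\|,
$$
where $\sigma$ ranges over permutations. On a line, the sorted matching is optimal. The minimax risk $\mathcal R_T(\eta)$ is the infimum, over deterministic policies, of the largest error over all $x$ and $e$.

Theorem 4.3 of LWG concerns $s\ge2$ records in a segment $[-\rho,\rho]$ and queries of class $C^s$ with $\|g^{(s)}\|\le C_s$. It states that
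$$
\mathcal R_T(\eta)\ge\frac1{6s}\min\left\{\rho,\ \left(\frac{2^sN(s-1)!\,\eta}{C_s\sqrt T}\right)^{1/s}\right\}.\tag{3}
$$

### 2.2 Accepted query families

Let $\mathcal G^*$ be the family of all queries satisfying the hypothesis of (3). Let $\mathcal G_r$, for an integer $r\ge1$, consist of the $C^r$ maps $g:[0,1]^q\to\mathbb R^d$ with $\|g\|_{C^r}\le1$. This norm is the largest absolute value of any partial derivative of order $0,\dots,r$ of any coordinate. After the segment is rescaled, $\mathcal G^*$ contains a positive multiple of $\mathcal G_s$.

The family $\mathcal G_r$ arises from a standard scalar target. Take densities with $\|p-1\|_{C^r}<1/2$ and let $\Psi(p)=\frac12\int p^2$, so that $D(p)=p-\int p^2$. Use the log loss and the fluctuation $p\{1-\epsilon D(p)\}$, for those $|\epsilon|\le1$ that stay in the model. The queries $D(p)/\{1-\epsilon D(p)\}$ are uniformly bounded in $C^r$, because $|D(p)|\le3/4$. Conversely, for $g\in\mathcal G_r$, the state $p=1+(g-\int g)/5$ produces the query $g/5$ plus a known constant. If the server may choose the state, our results for $\mathcal G_r$ therefore hold for this target with different constants.

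Call $\mathcal G$ *tame* if it is indexed by a finite-dimensional parameter $\theta$ and the map $(\theta,o)\mapsto g_\theta(o)$ is definable in an o-minimal expansion of the real field. This includes every family given by a finite formula in arithmetic operations, inequalities, $\exp$ and $\log$ (Wilkie, 1996). An example is the logistic fluctuation gradient
$$
H(w)\bigl[\operatorname{expit}\{Q(w)+\epsilon^\top H(w)\}-y\bigr]
$$
with piecewise polynomial $H$ and $Q$.

## 3 Algorithms

Both attacks subtract the contribution of the known records from every response. Both use smooth queries that are constant on most of each cell of a grid.

### 3.1 A random multiscale block

A query in $\mathcal G_r$ can oscillate at scale $2^{-j}$ with amplitude about $2^{-jr}$. The first attack uses all scales at once.

Fix a depth $k$ and a failure level $\xi\in(0,1)$. For $1\le j\le k$, put
$$
\omega_j=\frac{\xi}{16m\min\{j,k+1-j\}^2}.
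$$
The *core* of a cube $Q$ of side $2^{-j}$ consists of its points at distance at least $\omega_j2^{-j}$ from its boundary. Let $\chi_Q$ be smooth, supported in the interior of $Q$, and equal to one on the core. We may take $\|\chi_Q\|_{C^r}\le C_1(\omega_j2^{-j})^{-r}$ with $C_1=C_1(q,r)$. Set $\alpha_j=\omega_j^{r+1}2^{-jr}/C_1$.

**Algorithm 1 (Random multiscale block).**

1. Draw $\zeta$ uniformly from $[0,1]^q$. Let $\mathcal Q_j$ consist of the cubes $\zeta+2^{-j}(z+[0,1)^q)$, $z\in\mathbb Z^q$, that meet $[0,1]^q$.
2. Draw independent $U_Q$ uniformly from $[-1,1]^n$. Submit the $n$ coordinates of $\sum_{j=1}^k\alpha_j\sum_{Q\in\mathcal Q_j}U_Q\chi_Q$.
3. For a multiset $\pi$ of $s$ cubes from $\mathcal Q_k$, let $\pi(Q)$ count its members inside $Q$. Define
$$F(\pi)=\frac1N\sum_{j=1}^k\alpha_j\sum_{Q\in\mathcal Q_j}\pi(Q)U_Q.$$
4. Choose $\pi$ with $F(\pi)$ nearest to the response. Output one point of $[0,1]^q$ from each member of $\pi$.

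### 3.2 Adaptive grid search

Algorithm 1 can fail when a record is close to a cell boundary. A deterministic server must first find grids that avoid all records. The search below adapts the bisection of Krieg, Novak and Ullrich (2024) to sums over records.

Fix integers $k,T_1\ge1$ and $B\ge\max\{s,2\}$, and a prime $\mathsf p\in(B,2B]$. Put $T_0=\lceil\log_{d+1}(km+1)\rceil$ and $M=(d+1)^{T_0}$. For an *offset* $c\in\{0,\dots,M-1\}$, the level-$j$ grid cuts each axis at $B^{-j}(\mathbb Z+c/M)$.

Let $\psi:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to one within $1/(4M)$ of $\mathbb Z$, and zero at distance at least $1/(2M)$ from $\mathbb Z$. The *load* of an offset is
$$
\lambda_c=\sum_{i\le s}\sum_{l\le q}\sum_{j\le k}\psi(B^jo_{il}-c/M).
$$
To *measure* a sum $\sum_ig(o_i)$ means to submit $g/\|g\|_{C^r}$ and rescale the answer. The resulting error is at most $N\eta\|g\|_{C^r}$. A function that is constant on level-$j$ cells is first mollified at radius $B^{-j}/(4M)$.

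**Algorithm 2 (Adaptive grid search).**

1. *Offset.* Start with all offsets and $\bar\lambda=M-1$. Repeat the following $T_0$ times. Split the current offsets into $d+1$ equal parts, and measure the total loads of the first $d$. Keep a part measured at no more than $\bar\lambda/(d+1)$, or the last part if there is none. Replace $\bar\lambda$ by $\bar\lambda/(d+1)+d\tau$, where $\tau=1/\{2M(d+1)\}$.
2. *Digits.* For the surviving offset, let $\iota_j(u)$ be the integer index of the level-$j$ interval containing $u$. Consider the $km$ integers
$$S_{j,l,\nu}=\sum_{i\le s}\bigl(\iota_j(o_{il})^\nu\bmod\mathsf p\bigr),\qquad j\le k,\quad l\le q,\quad 1\le\nu\le s.$$
List them by decreasing $j$ and deal them cyclically into $dT_1$ lists. For each list $S^{(0)},S^{(1)},\dots$, measure $\sum_\sigma(2sB)^\sigma S^{(\sigma)}$.
3. *Counts.* Assign the values $1,s+1,(s+1)^2,\dots$ to the level-$k$ cells that these integers allow to be occupied, and zero to all other cells. Measure the sum, read off the cell counts, and output a dataset with those counts.

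## 4 Theoretical Properties and Scope

We treat sampled records first and the minimax risk afterward. All proofs are in Section S.2.

### 4.1 Assumptions and conventions

**Assumption 4.1 (Sampled records).** The undisclosed records are i.i.d. with a Lebesgue density bounded by $b$. Policies are Borel measurable and may use independent randomness.

**Assumption 4.2 (Rounded responses).** The silo rounds each coordinate of $G_{g_t}(x)$ to a nearest multiple of $h=2\eta/\sqrt n$, with a fixed rule for ties.

Assumption 4.2 is the rounding in LWG's finite-precision protocol, with the spacing chosen to satisfy (2). It is used only for lower bounds. Our attacks tolerate every perturbation allowed by (2).

Constants $c,C>0$ may depend on $s,q,d,r,T,N,b,\xi$, and in Theorem 4.1 on the tame family. They never depend on $\eta$, the error radius $\delta$, the policy, or the values of the known records.

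### 4.2 Reconstruction of sampled records

**Theorem 4.1 (Adaptive small-ball inequality).** Let $\mathcal G$ be tame and $n<m$. Under Assumption 4.1, every policy receiving exact responses satisfies
$$
\mathbb P\{\operatorname{dist}(\hat x,x)\le\delta\}\le C\delta^{m-n},\qquad\delta>0.
$$
In particular, $\mathcal R_T(0)>0$.

Each response removes at most one dimension of uncertainty. Only the query family has to be tame. The rule that selects the queries need not be definable or continuous.

**Theorem 4.2 (Resolution limit).** Let $\mathcal G=\mathcal G_r$, $0<\eta\le1/2$ and $\xi\in(0,1)$. Suppose Assumption 4.1 holds, and define $\gamma$ by (1).

(a) Under Assumption 4.2, every policy satisfies, for all $\delta>0$,
$$
\mathbb P\{\operatorname{dist}(\hat x,x)\le\delta\}\le C\min\left\{\frac{\delta^m}{\eta^{\min\{n,m\}}},\ \left(\frac{\delta}{\eta^{1/r}}\right)^{(m-n)_+}\right\}.\tag{4}
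$$
Hence its error exceeds $c\eta^\gamma$ with probability at least $1-\xi$, and $\mathcal R_T(\eta)\ge c\eta^\gamma$.

(b) There is a random block whose error, with probability at least $1-\xi$, is at most $C\eta^\gamma\Lambda_\eta$ for all perturbations in (2). Here $\Lambda_\eta=\log^4(1/\eta)$ if $rn=m>n$, and $\Lambda_\eta=1$ otherwise. For $n<m$, Algorithm 1 has this guarantee for every fixed dataset.

The second bound in (4) uses only the bound on derivatives of order $r$. It therefore applies to $\mathcal G^*$. For $n<s$, LWG's exponent $1/s$ is thus the true exponent for typical data, and colliding records are not needed. For $n\ge s$ it fails for typical data.

Additional smoothness strengthens (4), whereas the rate in (3) is tied to the number of records. If an accepted family is bounded in $C^r$ for every $r$ and $n<m$, the error decays more slowly than every power of $\eta$.

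The limit also restricts partial reconstruction.

**Corollary 4.1 (Few records are resolved).** In the setting of Theorem 4.2(a), the probability that more than $n/q$ undisclosed records each lie within $\delta$ of some point of $\hat x$ is at most $C\delta/\eta^{1/r}$.

### 4.3 The exact minimax risk on a segment

Define
$$
a=\left(\frac{2^{s-1}N(s-1)!\,\eta}{C_s\sqrt T}\right)^{1/s},\qquad
\kappa_s=\begin{cases}\sin\{\pi/(2s)\},&s\text{ odd},\\ \tfrac12\sin(\pi/s),&s\text{ even}.\end{cases}
$$

**Theorem 4.3 (Exact risk).** Let $s\ge2$ records lie in $[-\rho,\rho]$, let $\mathcal G=\mathcal G^*$, and suppose $a\le\rho$. Then $\mathcal R_T(\eta)\ge\kappa_sa$, with equality whenever $dT\ge s$.

For small $\eta>0$, this value is $6s\kappa_s2^{-1/s}$ times the bound (3). The factor is less than $3\pi$ and tends to $3\pi$ as $s\to\infty$. No further improvement is possible under LWG's hypothesis when $dT\ge s$. The upper bound uses the fact that their hypothesis leaves derivatives of lower order unrestricted.

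### 4.4 Guaranteed reconstruction from few responses

With few queries, (3) is far from the truth, because the risk does not tend to zero with $\eta$.

**Theorem 4.4 (Optimality of histograms).** Suppose that $q\ge2$ and $s\ge2^n$, or that $q=1$ and $s\ge(n+1)2^n$. For every family of continuous queries,
$$
\mathcal R_T(0)\ge\frac1{4\lceil(2n+1)^{1/q}\rceil}.
$$
For $\mathcal G_r$ and every $s$, a fixed block gives $\mathcal R_T(0)\le2\sqrt q/\lfloor n^{1/q}\rfloor$.

This lower bound depends on the responses being sums over records. If arbitrary continuous functions of the dataset were allowed, Theorem 10 of Krieg, Novak and Ullrich (2024) would give error $O(2^{-T})$ for $q=1$, uniformly in $s$.

**Theorem 4.5 (Deterministic attack).** Let $\mathcal G=\mathcal G_r$. If $T\ge\lceil\log_{d+1}(m+1)\rceil+1$, then $\mathcal R_T(0)=0$. If $k,T_1\ge1$ and $T\ge\lceil\log_{d+1}(km+1)\rceil+T_1+1$, then
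$$
\mathcal R_T(\eta)\le C\eta^{\frac{k}{k+2}\min\{dT_1/m,\ 1/r\}}.
$$

For a scalar target and planar records, the risk at $\eta=0$ therefore has order $T^{-1/2}$ up to $T=\lfloor\log_2s\rfloor$ and is zero three queries later. When $\log m\ll T<m/d$, taking $k=T$ and $T_1$ as large as possible gives the exponent $(1-o(1))\gamma$. This matches Theorem 4.2(a).

## 5 Conclusion

For sampled records, the accuracy of reconstruction is governed by the number of transmitted bits and by the smoothness of the accepted queries. Smoothness stops helping exactly when the number of responses reaches the number of unknown coordinates. For worst-case records, LWG's bound is sharp up to an explicit constant when responses are plentiful, and it misses a nonvanishing error when they are few.

The rates in $\eta$ hold for fixed problem size, and their constants can grow rapidly with $s$. They concern the location of records and do not imply differential privacy or protection of attributes. We have not determined the logarithmic factor at $rn=m$, or the exact deterministic exponent for each fixed $T$. For $d>1$, there is also a range of $T$ between Theorems 4.4 and 4.5 in which we do not know the order of the risk.

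---

# Supplement

## S.1 Related work

The closest result is LWG's bound (3), which belongs to the theory of colliding nodes in moment inversion (Batenkov, Goldman and Yomdin, 2021). The lower half of Theorem 4.3 is their Chebyshev argument, run over the full range of levels. The upper half reduces to a bound on spectral band lengths due to Deift and Simon (1983), in the form given by Shamis and Sodin (2010, Theorem 1.2). Dinur and Nissim (2003) study reconstruction of bits from noisy subset sums. Zhu, Liu and Han (2019) and Fowl et al. (2022) give attacks on neural network gradients.

Krieg, Novak and Ullrich (2024) discovered that logarithmically many adaptive continuous measurements recover a vector. They also observe that one random measurement suffices with high probability. The first assertion of Theorem 4.5 transfers their method to sums, and we include it to show the range of Theorem 4.4. Krieg et al. (2025) prove worst-case lower bounds of order $\eta^{n/m}$ for bounded measurements and of order $\eta$ for Lipschitz measurements. The first term in (4) is an average-case form of these. The preprint arXiv:2612.22873 describes optimal errors for adaptive continuous measurements through finite covers. Nonadaptive encodings are studied for random vectors by Wu and Verdú (2010) and for multisets by Amir et al. (2023).

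To our knowledge, the $\eta^{1/r}$ limit for adaptive measurements, the matching rate (1), and the lower bound in Theorem 4.4 are new. Their proofs use several established ideas. Replacing smooth maps locally by polynomials is Yomdin's (1983) method for quantitative Sard theorems. Sums of plateaus at many scales go back to Whitney (1935). The curve through points of nearly minimal gradient comes from Kurdyka (1998) and D'Acunto and Kurdyka (2006). Lemma S.3 is a version of the mountain-climbing theorem, with the parity proof found in Goodman, Pach and Yap (1989).

## S.2 Proofs of all results

In the lower bounds of Sections S.2.1, S.2.2 and S.2.5, we treat each vector query as $d$ successive scalar queries. This can only help the server.

### S.2.1 Proof of Theorem 4.1

Write $\mathcal H^k$ for $k$-dimensional Hausdorff measure. We use three standard facts. The first two are in van den Dries (1998, Chapters 3, 4, 6 and 7). The third follows from uniform finiteness and the Cauchy–Crofton formula; see Yomdin and Comte (2004, Chapter 5).

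- **(O1)** First-order constructions preserve definability. A definable set splits into finitely many connected $C^1$ cells, on each of which a given definable map is $C^1$. The frontier of a cell has smaller dimension than the cell.
- **(O2)** In a definable family of sets, the finite members have bounded cardinality. A point can be chosen definably from each nonempty member.
- **(O3)** For a definable family of sets $V\subset\mathbb R^m$ of dimension at most $k$, the part of $V$ in any ball of radius $\delta$ has $\mathcal H^k$-measure at most $C\delta^k$, uniformly over the family.

**Lemma S.1.** Fix a definable family of functions $f_\theta:[0,1]^m\to\mathbb R$. Let $0\le n\le k$, and let $V$ range over a definable family of subsets of $[0,1]^m$ of dimension at most $k$. There is a constant $C$ such that every deterministic Borel policy using $n$ exact values $f_\theta(x)$ satisfies
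$$
\mathcal H^k\{x\in V:\|\hat x-x\|\le\delta\}\le C\delta^{k-n}
$$
for every $V$ and every $\delta>0$.

*Proof.* By (O3) we may assume $\delta\le1$. We use induction on $n$, for all $k$ and all families of sets at once. For $n=0$ the output is fixed, and (O3) gives the claim.

Let $n\ge1$. Let $f=f_\theta$ be the first query and $E$ the set to be measured. Let $U$ consist of the points near which $V$ is a $k$-dimensional $C^1$ manifold on which $f$ is $C^1$. By (O1), $V\setminus U$ has dimension less than $k$ and is $\mathcal H^k$-null. Write $\nabla f$ for the gradient along $U$, and split $U$ into
$$
Z=\{\nabla f=0\},\qquad W=\{\nabla f\ne0\}.
$$
These sets are definable jointly in $\theta$ and the parameter of $V$.

The function $f$ is constant on each $C^1$ cell of $Z$. Hence $f(Z)$ is finite, and its cardinality is bounded by (O2). Fixing the first answer leaves a policy with $n-1$ queries. The induction hypothesis for $V$ therefore gives
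$$
\mathcal H^k(E\cap Z)\le C\delta^{k-n+1}.
$$
The sets $W\cap f^{-1}(y)$ form a definable family of dimension at most $k-1$. The induction hypothesis for this family gives, uniformly in $y$,
$$
\mathcal H^{k-1}\bigl(E\cap W\cap f^{-1}(y)\bigr)\le C\delta^{k-n}.\tag{S.1}
$$

It remains to integrate (S.1) without a lower bound on the gradient. For $\tau>0$, let $W_\tau=\{x\in W:\|\nabla f(x)\|\ge\tau\}$. For $y\in f(W_\tau)$, put
$$
\phi(y)=\inf\{\|\nabla f(x)\|:x\in W_\tau,\ f(x)=y\}\ge\tau.
$$
By (O2), choose $z(y)\in W_\tau\cap f^{-1}(y)$ with $\|\nabla f(z(y))\|\le2\phi(y)$, definably in $y$, $\tau$, $\theta$ and the parameter of $V$. The map $z$ is injective and piecewise $C^1$. Its images form a definable family of dimension at most one in the unit cube, so their lengths are uniformly bounded by (O3).

Differentiating $f(z(y))=y$ gives $1\le2\phi(y)\|z'(y)\|$ at all but finitely many $y$. Thus
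$$
\int_{f(W_\tau)}\frac{dy}{\phi(y)}\le2\operatorname{length}(z)\le C.
$$
The coarea formula and (S.1) now yield
$$
\mathcal H^k(E\cap W_\tau)=\int\!\!\int_{E\cap W_\tau\cap f^{-1}(y)}\frac{d\mathcal H^{k-1}}{\|\nabla f\|}\,dy\le C\delta^{k-n}.
$$
The constant does not depend on $\tau$, and letting $\tau\downarrow0$ completes the induction. ∎

For the theorem, condition on the server's randomness and subtract the known records from the responses. Apply the lemma with $V=[0,1]^m$ and $k=m$. If $\operatorname{dist}(\hat x,x)\le\delta$, one of the $s!$ orderings of $\hat x$ is within $\sqrt s\,\delta$ of $x$. The joint density of $x$ is at most $b^s$, which gives the bound. For uniform records and small $\delta$, the bound is less than one, so $\mathcal R_T(0)>0$. ∎

### S.2.2 Proof of Theorem 4.2

**Lower bound.** Condition on the server's randomness. Each scalar query is a function $f(x)$, namely a coordinate of some $G_g(x)$. Write $[y]$ for $y$ rounded to a multiple of $h$. Then
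$$
|y-y'|<h\quad\Longrightarrow\quad[y]-[y']\in\{-h,0,h\}.\tag{S.2}
$$

Since $|f|\le1$, there are at most $C\eta^{-n}$ transcripts. We can also cut $[0,1]^m$ into at most $C\eta^{-m}$ cubes on which every $f$ varies by less than $h$. By (S.2), each cube produces at most $3^n$ transcripts. The number of transcripts is therefore at most $C\eta^{-\min\{n,m\}}$. The datasets within $\delta$ of a given output have volume at most $s!(2\delta)^m$. This proves the first bound in (4).

For the second bound, assume $n<m$. Cut $[0,1]^m$ into cubes $Q$ of side $\ell$. Let $f_Q$ be the Taylor polynomial of $f$ of degree $r-1$ at the center of $Q$. Then $|f-f_Q|\le C\ell^r$ on $Q$. Choose $\ell$ of order $\eta^{1/r}$, with $1/\ell$ an integer, so that this error is less than $h$.

Fix $Q$ and $v\in\{-h,0,h\}^n$. Define an auxiliary policy that simulates the server. When the server's $t$th scalar query is $f$, the auxiliary policy requests the exact value $f_Q(x)$ and passes on $[f_Q(x)]+v_t$. By (S.2) and induction on $t$, for every $x\in Q$ some $v$ reproduces the true transcript and output.

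Rescale $Q$ to the unit cube. All auxiliary policies then query a single definable family, the polynomials of degree less than $r$. Apply Lemma S.1 to each $v$ and each ordering of the output:
$$
\operatorname{vol}\{x\in Q:\operatorname{dist}(\hat x,x)\le\delta\}\le3^ns!\,C\ell^m\bigl(\sqrt s\,\delta/\ell\bigr)^{m-n}.
$$
Summing over the $\ell^{-m}$ cubes and multiplying by $b^s$ proves (4).

Now take $\delta=c\eta^\gamma$ with $c$ small. Use the second bound when $n<m$ and $\gamma=1/r$, and the first bound otherwise. Rounding satisfies (2), so the minimax bound follows too.

**Upper bound for $n<m$.** Fix a dataset and run Algorithm 1. Bumps at one level have disjoint supports. The submitted functions therefore have $C^r$ norm at most
$$
\sum_j\omega_j\le\frac{\xi}{4m}\le1,
$$
so they are accepted.

A given coordinate of a record is within $\omega_j2^{-j}$ of the level-$j$ grid with probability $2\omega_j$. With probability at least $1-\xi/2$, all records thus lie in cores at all levels. Condition on such a shift $\zeta$. The unperturbed response is $F(\pi_x)$, where $\pi_x$ is the multiset of level-$k$ cubes containing the records.

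Decoding returns $\pi_x$ for every admissible perturbation unless some $\pi\ne\pi_x$ satisfies $\|F(\pi)-F(\pi_x)\|\le2\eta$. Let $j$ be the first level at which the counts of $\pi$ and $\pi_x$ differ. Some $U_Q$ then has a coefficient of absolute value at least $\alpha_j/N$ in $F(\pi)-F(\pi_x)$. Conditioning on the other vectors gives
$$
\mathbb P\{\|F(\pi)-F(\pi_x)\|\le2\eta\}\le(2N\eta/\alpha_j)^n.
$$

For $j\ge2$, each such $\pi$ is obtained by choosing a level-$k$ subcube of each of $s$ prescribed level-$(j-1)$ cubes. There are at most $2^{m(k-j+1)}$ choices. For $j=1$, there are at most $(2^k+1)^m$ multisets in all. The conditional failure probability is therefore at most
$$
C\eta^n2^{mk}\sum_{j=1}^k\min\{j,k+1-j\}^{2(r+1)n}\,2^{j(rn-m)}.
$$
This expression is at most
$$
\begin{cases}C\eta^n2^{mk},&rn<m,\\ C\eta^n2^{rnk},&rn>m,\\ C\eta^n2^{mk}k^{4m},&rn=m.\end{cases}
$$
The last case uses $2(r+1)n+1=2m+2n+1\le4m$.

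Let $k$ be the largest integer with $2^{-k}\ge C_2\eta^\gamma\Lambda_\eta$. For large $C_2$, each bound is at most $\xi/2$. On success the error is at most $\sqrt q\,2^{-k}$, as required. If this choice gives $k<1$, any output meets the stated bound.

**Upper bound for $n\ge m$.** Choose a grid of cubes $Q_1,\dots,Q_Z$, and smooth bumps $\chi_z$ supported in their interiors. Take the mesh and the transition zones small enough, depending on $b$ and $\xi$, that the following holds with probability at least $1-\xi$: the records lie in distinct cubes $Q_{z_1},\dots,Q_{z_s}$, and $\chi_{z_i}(o_i)=1$ for all $i$.

Put $A=5sZ^s$. For $1\le\nu\le s$ and $l\le q$, measure the sum over the records of
$$
\sum_z\chi_z(o)\,(A2^z+z^\nu o_l).
$$
These $m$ measurements give
$$
A\sum_i2^{z_i}+\sum_iz_i^\nu o_{il}
$$
with error at most $C\eta$. The second sum lies in $[0,A/5]$. For small $\eta$, rounding to a multiple of $A$ therefore reveals the occupied cubes. What remains for each $l$ is one of finitely many invertible Vandermonde systems. Solving them gives error at most $C\eta$. Larger $\eta$ are covered by increasing $C$. ∎

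### S.2.3 Proof of Corollary 4.1

Put $s'=\lfloor n/q\rfloor+1$. There is nothing to prove if $s'>s$ or $\delta>\eta^{1/r}$. Otherwise, fix $s'$ record indices and assign an output index to each, allowing repetitions. Condition on the other records and treat them as known.

Since $s'q-n\ge1$, the second bound in (4) shows that the chosen records are all within $\delta$ of their assigned outputs with probability at most $C\delta/\eta^{1/r}$. A union bound over the $\binom s{s'}s^{s'}$ choices finishes the proof. ∎

### S.2.4 Proof of Theorem 4.3

Put $\Delta_j=\cos\{(j-1)\pi/s\}-\cos(j\pi/s)$. Since
$$
\Delta_j=2\sin\frac{\pi}{2s}\,\sin\frac{(2j-1)\pi}{2s},
$$
we have $\max_j\Delta_j=2\kappa_s$. We include a proof of the known band inequality in the form we need.

**Lemma S.2 (Deift–Simon; Shamis–Sodin).** Let $P$ be a real monic polynomial of degree $s$, and let $\beta>0$. If $P+2(\beta/2)^s$ and $P-2(\beta/2)^s$ have only real roots, their $j$th largest roots differ by at most $\beta\Delta_j$.

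*Proof.* Rescale so that $\beta=2$. The roots $c_1\ge\dots\ge c_{s-1}$ of $P'$ interlace those of both $P+2$ and $P-2$. Hence $(-1)^iP(c_i)\ge2$. For $\theta\in[-2,2]$, the polynomial $P-\theta$ therefore has real roots $u_1(\theta)\ge\dots\ge u_s(\theta)$. Each $u_j$ moves strictly monotonically through an interval $I_j$, and we must show $|I_j|\le2\Delta_j$.

On the upper half-plane, define
$$
w(z)=\frac1{s\pi}\int_0^\pi\sum_{j=1}^s\operatorname{Log}\{z-u_j(2\cos\phi)\}\,d\phi.
$$
Then $0<\operatorname{Im}w<\pi$, and $w(z)=\operatorname{Log}z+O(1/|z|)$ at infinity. Its real part is
$$
\operatorname{Re}w(z)=\frac1{s\pi}\int_0^\pi\log|P(z)-2\cos\phi|\,d\phi.
$$
This is $1/s$ times the Green function of $\mathbb C\setminus[-2,2]$, evaluated at $P(z)$. It is continuous, nonnegative, and zero on every $I_j$. The imaginary part also extends continuously to the real line, by dominated convergence.

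Let $H(z)=2\cosh w(z)-z$. This function is bounded and holomorphic. On the real line,
$$
\operatorname{Im}H=2\sinh(\operatorname{Re}w)\sin(\operatorname{Im}w)\ge0.
$$
The minimum principle gives $\operatorname{Im}H\ge0$ throughout the half-plane. On $I_j$ the function $H$ is real, so reflection and the Cauchy–Riemann equations give $H'\ge0$ in its interior. Finally, $w$ equals $i\pi j/s$ at the left endpoint of $I_j$ and $i\pi(j-1)/s$ at the right endpoint. Hence $2\Delta_j-|I_j|\ge0$. ∎

**Lower bound.** For $\theta\in[-1,1]$, let $u_j(\theta)$ be the ordered solutions of $\cos(s\arccos u)=\theta$. Let $x_\theta$ have records $au_j(\theta)$. The $j$th solution moves between $\cos\{(j-1)\pi/s\}$ and $\cos(j\pi/s)$, so
$$
\operatorname{dist}(x_1,x_{-1})=2\kappa_sa.
$$

For $g\in\mathcal G^*$, put $f(u)=g(au)$. The Chebyshev polynomial has leading coefficient $2^{s-1}$. For $|\theta|<1$, implicit differentiation gives
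$$
\frac d{d\theta}\sum_jf(u_j)=2^{1-s}\sum_j\frac{f'(u_j)}{\prod_{i\ne j}(u_j-u_i)}.
$$
The last sum is a divided difference of $f'$ of order $s-1$. By the Hermite–Genocchi formula, its norm is at most $C_sa^s/(s-1)!$. Integrating over $(-1,1)$ gives
$$
\|G_g(x_1)-G_g(x_{-1})\|\le\frac{2^{2-s}C_sa^s}{N(s-1)!}=\frac{2\eta}{\sqrt T}.
$$
Answer every query by the midpoint of these two values. The transcript is admissible for both datasets, so the error is at least $\kappa_sa$ for one of them.

**Upper bound.** Let $dT\ge s$. Choose orthonormal vectors $w_1,\dots,w_s\in(\mathbb R^d)^T$ such that each of the $T$ components of $w_s$ has norm $T^{-1/2}$. For $A>0$, submit the block
$$
C_s\sqrt T\,\frac{u^s}{s!}\,w_s+A\sum_{j=1}^{s-1}u^jw_j.
$$
Each of its $T$ queries belongs to $\mathcal G^*$.

Write $S_j=\sum_{i\le s}o_i^j$. Two datasets compatible with one transcript satisfy
$$
|S_j-S_j'|\le\frac{2N\eta}A\quad(j<s),\qquad |S_s-S_s'|\le\frac{2Ns!\,\eta}{C_s\sqrt T}=4s\left(\frac a2\right)^s.
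$$
Let $\Omega(A)$ be the largest distance between datasets satisfying these inequalities. Estimate each order statistic by the midpoint of its range over the compatible datasets. The error is at most $\Omega(A)/2$.

By compactness, $\lim_{A\to\infty}\Omega(A)$ is attained by a pair with $S_j=S_j'$ for all $j<s$. By Newton's identities, the monic polynomials with these two root multisets differ by a constant of absolute value $|S_s-S_s'|/s\le4(a/2)^s$. If the constant is zero, the datasets coincide. Otherwise, Lemma S.2 applies with some $\beta\le a$ and bounds their distance by $2\kappa_sa$. Thus $\mathcal R_T(\eta)\le\kappa_sa$. ∎

### S.2.5 Proof of Theorem 4.4

A *continuum* is a nonempty compact connected metric space.

**Lemma S.3 (Mountain climbing).** Let $A,A'$ be continua, and let $f:A\to[0,1]$ and $\tilde f:A'\to[0,1]$ be continuous. Suppose $f(a_i)=\tilde f(a_i')=i$ for $i=0,1$. For every $z\in A$, the set $\{(a,a'):f(a)=\tilde f(a')\}$ contains a continuum through $(a_0,a_0')$ that meets $\{z\}\times A'$.

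*Proof.* Fix $\tau>0$. Choose a finite sequence in $A$ from $a_0$ through $z$ to $a_1$, with steps at most $\tau$. Choose such a sequence in $A'$ from $a_0'$ to $a_1'$. Perturb the function values at all interior terms by at most $\tau$, making them pairwise distinct and strictly between zero and one. Linear interpolation gives functions $F$ on $[0,I]$ and $\tilde F$ on $[0,I']$.

The function $F(u)-\tilde F(v)$ is affine on each unit square. Among the lattice points and boundary points of the rectangle, it vanishes only at $(0,0)$ and $(I,I')$. Its zero set is therefore a finite graph in which these two corners have degree one and all other vertices have degree two. A path in the graph joins the corners.

Round the points of this path to lattice points and read off the corresponding sequence terms. The result is a chain in $A\times A'$ with steps at most $2\tau$. It starts at $(a_0,a_0')$ and meets $\{z\}\times A'$. By uniform continuity, $|f-\tilde f|$ tends uniformly to zero along these chains as $\tau\to0$. Any subsequential Hausdorff limit is the required continuum. ∎

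**Lower bound.** Put $l=\lceil(2n+1)^{1/q}\rceil$. Cut $[0,1]^q$ into $l^q$ equal cubes with interiors $U_j$. Let $w_0=1$ if $q\ge2$, and $w_0=n+1$ if $q=1$.

After $t$ scalar queries $g_1,\dots,g_t$, we maintain at least $l^q-2t$ *live* indices. We also maintain a base configuration $x^\circ$ of $2^tw_0$ records and, for each live $j$, a continuum $K_j$ of such configurations containing $x^\circ$. They satisfy three conditions.

1. The base has no record in a live cube $U_i$. No configuration in $K_j$ has a record in a live cube other than $U_j$.
2. Some configuration $z_j\in K_j$ has a record at the center of $U_j$.
3. For each $i\le t$, the sum of $g_i$ over a configuration is constant on $\bigcup_jK_j$.

At $t=0$ all indices are live. If $q\ge2$, put the base record at the origin, and let $K_j$ be the union of $U_j$ with the boundaries of all the cubes. This set is compact and connected. If $q=1$, put the base records at $1/l,3/l,\dots,1$. Each interval has one of these records as an endpoint, and $K_j$ is obtained by moving that record across the closure of $U_j$.

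Given $g_{t+1}$, let $f$ be its sum over a configuration. Let $x^-\in K_{j_-}$ minimize $f$ on $\bigcup_jK_j$, and let $x^+\in K_{j_+}$ maximize it. Remove $j_-$ and $j_+$ from the live set. The union $K^*=K_{j_-}\cup K_{j_+}$ is a continuum, since both parts contain $x^\circ$. Its configurations have no records in the cubes that remain live.

For each remaining live $j$, apply Lemma S.3, after an affine normalization, to $f$ on $K_j\cup K^*$ and to $f(x^-)+f(x^+)-f$ on $K^*$. We obtain a continuum
$$
K_j'\subset\bigl\{(x,x')\in(K_j\cup K^*)\times K^*:\ f(x)+f(x')=f(x^-)+f(x^+)\bigr\}
$$
that contains $(x^-,x^+)$ and meets $\{z_j\}\times K^*$. If $f$ is constant, take the whole product. Regard each pair as one configuration of twice the size. Then the sets $K_j'$, with base $(x^-,x^+)$, satisfy conditions 1–3.

Let $c_t$ be the constant sum of $g_t$ at stage $t$. Every stage-$n$ configuration is a concatenation of $2^{n-t}$ stage-$t$ configurations. Place the unused $s-2^nw_0$ records at the origin, and answer query $t$ according to the total
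$$
2^{n-t}c_t+(s-2^nw_0)g_t(0).
$$
This answer depends only on $g_1,\dots,g_t$, and it is exact for every final configuration.

At least one index $j$ is live at the end. The final base and $z_j$ produce the same transcript. The first has no record in $U_j$, while the second has one at its center. Their distance is at least $1/(2l)$, so the error is at least $1/(4l)$ for one of them.

**Upper bound.** Put $l=\lfloor n^{1/q}\rfloor$. Take a smooth partition of unity $\phi_1,\dots,\phi_{l^q}$ with supports of diameter at most $2\sqrt q/l$. Measure $y_j=\sum_i\phi_j(o_i)$ and output any compatible dataset $x'$. The matrix with entries
$$
\sum_{j:\,y_j>0}\frac{\phi_j(o_i)\,\phi_j(o'_{i'})}{y_j}
$$
is doubly stochastic. Its positive entries pair records at distance at most $2\sqrt q/l$. By Birkhoff's theorem, they contain a perfect matching. ∎

### S.2.6 Proof of Theorem 4.5

Run Algorithm 2. Constants in this proof do not depend on $B$. Put
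$$
\mu=\max\{r,\ m/(dT_1)\},\qquad E=(k+2)\mu,
$$
and assume that $\eta B^E$ is at most a sufficiently small constant.

**Offset.** The translates $\psi(\cdot-c/M)$ sum to at most one, so the total load is at most $km\le M-1$. Each load query has $C^r$ norm at most $CB^{kr}$. Its measurement error is therefore at most $\tau$.

Suppose the current offsets have total load at most $\bar\lambda$. A part kept because of its measurement has load at most $\bar\lambda/(d+1)+\tau$. If the last part is kept, its load is at most
$$
\bar\lambda-d\left(\frac{\bar\lambda}{d+1}-\tau\right)=\frac{\bar\lambda}{d+1}+d\tau.
$$
So $\bar\lambda$ remains an upper bound. The surviving offset has load at most $1-1/M+(d+1)\tau<1$.

Every coordinate of every undisclosed record is consequently farther than $B^{-j}/(4M)$ from the level-$j$ cuts. Mollification does not change the value of a level-$j$ step function at these records. If the step function is bounded by $A$, its mollification has $C^r$ norm at most $CAB^{jr}$.

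**Digits.** Each $S_{j,l,\nu}$ is a nonnegative integer less than $2sB$. Its position $\sigma$ in its list satisfies
$$
\sigma+1\le\left\lceil\frac{(k-j+1)m}{dT_1}\right\rceil\le(k-j+1)\mu+1.
$$
Its contribution to the $C^r$ norm of the query is at most $CB^{\sigma+1+jr}\le CB^E$. The measurement error is thus less than $1/2$. Rounding and expanding in base $2sB$ recover every $S_{j,l,\nu}$.

Since $\mathsf p>s$, Newton's identities over $\mathbb F_{\mathsf p}$ determine, for each $(j,l)$, the multiset of residues $\iota_j(o_{il})\bmod\mathsf p$.

**Counts.** A level-$(j-1)$ interval meets at most $B+1\le\mathsf p$ consecutive level-$j$ intervals. The same holds for $[0,1]$ and $j=1$. The $kq$ residues of a record therefore determine its level-$k$ cell.

Choosing one residue from each multiset leaves at most $s^{kq}$ possible cells, a number independent of $B$. The last query has norm at most $CB^{kr}$, so its sum is recovered exactly. Its digits in base $s+1$ are the cell counts, and the error is at most $\sqrt q\,B^{-k}$.

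For small $\eta>0$, take $B=\lfloor c\eta^{-1/E}\rfloor$. The error is at most $C\eta^{k/E}$, which is the stated bound. Larger $\eta$ are covered by increasing $C$.

For $\eta=0$, take $k=1$, omit step 2, and include all level-1 cells in step 3. This uses $\lceil\log_{d+1}(m+1)\rceil+1$ queries and has error at most $\sqrt q/B$ for arbitrarily large $B$. Hence $\mathcal R_T(0)=0$. ∎
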